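# A Self-adaptive Trust Region Method with Line Search and the Optimal Superlinear Rate for Quasi-Self-Concordant Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how fast a convex quasi-self-concordant function, such as the logistic loss, can be minimized when nothing is assumed about its conditioning. Let $M$ be its quasi-self-concordance constant, let $R$ be the initial distance to a minimizer, and put $K=\max\{1,MR\}$ and $\xi=\sqrt N/K$. We give a trust region method with line search that needs only $M$. With $N$ evaluations of the function, gradient and Hessian, it reduces the optimality gap to at most $2(1+c\xi)^{-2N}$ times its initial value. In high dimension, no deterministic method can guarantee a factor below $\frac14(1+C\xi\ln(e+1/\xi))^{-2N}$, even with exact line searches and derivatives of every order. Hence the best deterministic worst-case factor is $(\Theta(K^2/N))^N$ for $N\ge K^2$. For relative accuracies $e^{-K^2}\le\varepsilon\le1/16$, the complexity is $(K\ln(1/\varepsilon))^{2/3}$ up to a logarithmic factor in $K$. Newton's method with full steps does not attain the optimal rate.

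**Keywords**—unconstrained optimization; trust region method; line search; quasi-self-concordance; global superlinear convergence; oracle complexity

## I. INTRODUCTION

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

in which $f$ is convex, is three times continuously differentiable, and has a minimizer $x^*$. The following notation is used.

- $\|\cdot\|$ is the Euclidean norm, and $g(x)$, $H(x)$ are the gradient and Hessian of $f$.
- $\|u\|_x=(u^TH(x)u)^{1/2}$ and $D(y,x)=f(y)-f(x)-g(x)^T(y-x)$.
- $f_k,g_k,H_k$ are the values of $f,g,H$ at an iterate $x_k$.
- $f^*=f(x^*)$, $R=\|x_0-x^*\|$ and $\delta_0=f_0-f^*$. We assume $\delta_0>0$.
- An *evaluation* returns $f$, $g$ and $H$ at one point.
- $c$ and $C$ are positive absolute constants whose values may change.

A trust region method obtains its trial step from the subproblem

$$\min\ g_k^Ts+\tfrac12s^TB_ks\quad\text{s.t.}\quad\|s\|\le\Delta_k,\tag{2}$$

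where $B_k$ models the Hessian. Self-adaptive methods [2], [3] compute $\Delta_k$ from the local data. Nocedal and Yuan [4] search along a rejected step instead of solving (2) again. Feng [1] combines these ideas, taking $\Delta_k$ to be an adjustable multiple of $\|B_k^{-1}g_k\|$.

As is usual, the analysis in [1] has a global part without a rate and a local part in which the trust region becomes inactive. It does not say how long the method runs before it becomes fast. This matters most for ill-conditioned problems, which are a main reason for using trust regions.

Rates that are independent of conditioning are possible when $f$ is *quasi-self-concordant* [5], that is, when

$$|\nabla^3f(x)[u,u,h]|\le M\|h\|\,\|u\|_x^2\qquad\text{for all }x,u,h.\tag{3}$$

The logistic loss $\sum_i\ln(1+e^{-b_i^Tx})$ satisfies (3) with $M=\max_i\|b_i\|$. Soft maximum and matrix scaling objectives are further examples [6]. Put $K=\max\{1,MR\}$ and $L=\ln(1/\varepsilon)$, where $\varepsilon$ is the relative accuracy.

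Karimireddy, Stich and Jaggi [7] proved a global linear rate for a trust region method on this class. Carmon et al. [8] accelerated it to $K^{2/3}L$ linear solves, times further logarithmic factors. They also proved that the exponent $2/3$ is optimal for a ball minimization oracle, but their lower bound does not determine the dependence on $\varepsilon$.

Doikov [6] obtained the exponent $2/3$ with regularized Newton steps. His dual Newton method [6, Section 5] is the work closest to ours. It reduces the gradient by the factor $\varepsilon$ in $O(K^2+L)$ proximal iterations, each using a doubly logarithmic number of Newton steps. Its proof rests on the square summability of proximal steps, an argument that also gives the factor $(CK^2/k)^{k/2}$ after $k$ proximal iterations. Local and regularized analyses appear in [9], [10], and bounds for structured regression problems in [11], [12].

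We determine the joint dependence on $K$ and the accuracy. Let $\varepsilon_N(K)$ be the infimum of the factors $(f(\hat x)-f^*)/\delta_0$ that a deterministic method with $N$ evaluations can guarantee for its output $\hat x$. The method is given $M$, and the guarantee must cover all problems (1), (3) with $MR\le K$ in all dimensions. For $K\ge1$, $N\ge1$ and $\xi=\sqrt N/K$ we prove

$$\tfrac14\bigl(1+C\xi\ln(e+1/\xi)\bigr)^{-2N}\le\varepsilon_N(K)\le2(1+c\xi)^{-2N}.\tag{4}$$

Consequently, for $\varepsilon\le1/16$, the least number $N\ge1$ of evaluations that guarantees the factor $\varepsilon$ satisfies

$$\begin{aligned}
c\Bigl(\frac{KL}{\ln(e+K)}\Bigr)^{2/3}&\le N\le C(KL)^{2/3}&&\text{if }L\le K^2,\\
\frac{cL}{\ln(2+L/K^2)}&\le N\le\frac{CL}{\ln(2+L/K^2)}&&\text{if }L\ge K^2.
\end{aligned}\tag{5}$$

Thus the accelerated linear rate is not optimal. For example, at $L=K^{4/3}$ the bounds of [6], [8] are of order at least $K^2$, whereas (5) gives $K^{14/9}$. On the other hand, no bound of order $\ln\ln(1/\varepsilon)$ holds uniformly in conditioning and dimension, even when $K=1$. We also show that full Newton steps can converge only linearly for arbitrarily many iterations with $MR\le1$, so an inactive trust region can be a disadvantage.

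Several tools are borrowed. The use of square summability comes from [6]. The outer iteration is a proximal method with approximate subgradients in the sense of Solodov and Svaiter [13], and its weight is tied to the step length as in Monteiro and Svaiter [14]. The lower bounds use resisting oracles and chain functions [15], [16], with a product coupling like that of [17]. The main additional ingredients are a global support inequality for the gradient of the quadratic model, a line search that makes progress in proportion to its cost, and two geometrically weighted chains that satisfy (3).

## II. ADAPTIVE TRUST REGION METHOD

Replacing $f(x)$ by $f(x/M)$ turns $M$ into $1$ and $R$ into $MR$. In Sections II and III we therefore take $M=1$.

The method keeps an iterate $x_j$, a center $v_j$ and a weight $\mu_j>0$. The iterate approximately minimizes

$$F_j(x)=f(x)+\tfrac12\mu_j\|x-v_j\|^2.$$

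When one step is not guaranteed to restore this property, we use the following procedure for $F=f+\frac\mu2\|\cdot-v\|^2$.

**Procedure P$(v,\mu)$.**

**Step 1** Set $x=v$ and evaluate at $x$.

**Step 2** Put $G=\nabla F(x)$, $B=H(x)+\mu I$ and $\nu=\|G\|/\mu$. If $\nu\le1/240$, return $x$.

**Step 3** Set $\lambda=\mu\nu^{2/3}$ and $s=-(B+\lambda I)^{-1}G$. Define $\varphi(t)=D(x+ts,x)/\lambda$. If $\varphi(1)\le1$, replace $x$ by $x+s$ and go to Step 2.

**Step 4** Start from $[t_-,t_+]=[0,1]$. For $i=1,2,\dots$, evaluate at $x+ts$ with $t=(t_-+t_+)/2$ and proceed as follows.

- If $\varphi(t)>1$, set $t_+=t$.
- If $\varphi(t)\le1$ and $\varphi'(t)<i/4$, set $t_-=t$.
- Otherwise replace $x$ by $x+ts$ and go to Step 2.

The full method uses the constant $A=120$.

**Algorithm 1.**

**Step 1** Evaluate at $x_0$ and set $v_0=x_0$, $j=0$. Let $\mu_0$ be the positive root of $g_0^T(H_0+\mu I)^{-1}g_0=\mu/4$.

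**Step 2** Compute

$$d_j=-(H_j+\mu_jI)^{-1}\nabla F_j(x_j),\qquad v_{j+1}=x_j+d_j,\qquad \bar g_j=g_j+H_jd_j,$$

$$\rho_j=\|v_{j+1}-v_j\|,\qquad \omega_j^2=\|d_j\|^2+\frac{d_j^TH_jd_j}{\mu_j},\qquad\sigma_j^2=\rho_j^2+\omega_j^2 .$$

If $\sigma_j=0$, stop.

**Step 3** With $p_j(\mu)=-(H_j+\mu I)^{-1}\bar g_j$, find the positive root $\hat\mu$ of

$$\mu=A\mu_j\bigl(\sigma_j^2+\|p_j(\mu)\|^2\bigr),\tag{6}$$

and put $p_j=p_j(\hat\mu)$.

**Step 4** If $\hat\mu\le\mu_j/2$, set $\mu_{j+1}=\hat\mu$ and $x_{j+1}=v_{j+1}+p_j$, evaluate at $x_{j+1}$, and go to Step 6.

**Step 5** Set $\mu_{j+1}=\mu_j/2$ and let $x_{j+1}$ be the output of P$(v_{j+1},\mu_{j+1})$.

**Step 6** Increase $j$ by one and go to Step 2.

*Note:* (i) The definitions give

$$\bar g_j=\mu_j(v_j-v_{j+1}),\qquad \mu_j\omega_j^2=-d_j^T\nabla F_j(x_j),\qquad\omega_j\le\frac{\|\nabla F_j(x_j)\|}{\mu_j}.\tag{7}$$

In particular $\omega_0=1/2$. If $\sigma_j=0$, then $g_j=0$ and $x_j$ is a minimizer.

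(ii) The roots in Steps 1 and 3 exist and are unique, because each equation sets an increasing linear function through the origin equal to a positive, continuous, nonincreasing function. Finding them needs no evaluations.

(iii) The point $v_{j+1}+p_j$ minimizes the quadratic Taylor model of $f$ at $x_j$ over the ball with center $v_{j+1}$ and radius $\|p_j\|$. So (6) is a self-adaptive radius rule. Likewise, the step $s$ in P solves (2) for the model of $F$, with multiplier $\lambda$. A rejected step in P is never recomputed.

## III. CONVERGENCE OF ALGORITHM 1

The analysis uses two assumptions.

**A1:** $f$ is convex and $C^3$ on $\mathbb R^n$ and has a minimizer $x^*$. The number $K$ satisfies $K\ge\max\{1,R\}$.

**A2:** Inequality (3) holds with $M=1$.

Both are in force throughout this section. We write $E(x,s)=g(x+s)-g(x)-H(x)s$.

**Lemma 1.** For all $x$ and $s$,

$$\|E(x,s)\|\le D(x+s,x).\tag{8}$$

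If $\|s\|\le1$, then for all $h$,

$$D(x+s,x)\le\tfrac34\|s\|_x^2,\qquad |h^TE(x,s)|\le\|s\|\,\|s\|_x\|h\|_{x+s}.\tag{9}$$

**Proof.** Taylor's formula gives

$$h^TE(x,s)=\int_0^1(1-t)\nabla^3f(x+ts)[s,s,h]\,dt,\qquad D(x+s,x)=\int_0^1(1-t)\|s\|_{x+ts}^2\,dt .$$

Thus (8) follows from (3).

Condition (3) also implies $H(y)\preceq e^{\|y-x\|}H(x)$ for all $x,y$ [6, Lemma 2.5]. Since $\int_0^1(1-t)e^tdt=e-2<3/4$, the first part of (9) follows.

Finally, (3) says that $-\|s\|H(y)\preceq\nabla^3f(y)[s]\preceq\|s\|H(y)$. Hence

$$|\nabla^3f(x+ts)[s,s,h]|\le\|s\|\,\|s\|_{x+ts}\|h\|_{x+ts}\le\|s\|\,e^{t/2}\|s\|_x\,e^{(1-t)/2}\|h\|_{x+s}.$$

Integrating and using $\sqrt e/2<1$ completes the proof. ∎

The next lemma shows that the model gradient, taken anywhere within unit distance, gives a lower bound for $f$ on the whole space. The error does not grow with the distance to the comparison point.

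**Lemma 2.** If $\|d\|\le1$, then for all $x$ and $z$,

$$f(z)\ge f(x)+(g(x)+H(x)d)^T(z-x)-d^TH(x)d .$$

**Proof.** The function $\psi=D(\cdot,x)$ is convex and nonnegative. By (8), $\nabla\psi(z-d)=H(x)(z-d-x)+E$ with $\|E\|\le\psi(z-d)$. Therefore

$$\psi(z)\ge\psi(z-d)+d^T\nabla\psi(z-d)\ge(1-\|d\|)\psi(z-d)+d^TH(x)(z-x)-d^TH(x)d .$$

The first term on the right is nonnegative. ∎

**Lemma 3.** Procedure P$(v,\mu)$ stops after at most $1+120(\|g(v)\|/\mu)^{2/3}$ evaluations, including those of the line searches.

**Proof.** We first show that Step 4 is finite. If $t_-$ moves at trial $i$, it moves by $2^{-i}$, so by convexity $\varphi(t_-)$ grows by at most $2^{-i}i/4$. Since $\varphi(0)=0$, we always have $\varphi(t_-)\le1/2$, while $\varphi(t_+)>1$. As $\varphi$ is continuous, the bracket cannot shrink indefinitely.

Now let $0<t\le1$ satisfy $\varphi(t)\le1$, and put $y=\nabla F(x+ts)-G$. Then $y=tBs+E$, where $\|E\|\le\lambda\varphi(t)$ by (8). Moreover,

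$$s^Ty=\lambda\varphi'(t)+\mu t\|s\|^2,\qquad -2(Bs)^Ty=\frac{\|E\|^2-\|y\|^2}{t}-t\|Bs\|^2 .$$

Convexity gives $\varphi(t)^2/t\le\varphi(t)/t\le\varphi'(t)$. Using $G=-Bs-\lambda s$ and $t\le1$, we obtain

$$\begin{aligned}\|G+y\|^2-\|G\|^2&=-2\lambda s^Ty-2(Bs)^Ty+\|y\|^2\\&\le-\lambda^2\varphi'(t)-t\bigl(2\lambda\mu\|s\|^2+\|Bs\|^2\bigr).\end{aligned}\tag{10}$$

Suppose the full step is accepted. By the Cauchy–Schwarz inequality,

$$\|G\|^2\le\Bigl(1+\frac{\lambda}{2\mu}\Bigr)\bigl(2\lambda\mu\|s\|^2+\|Bs\|^2\bigr).$$

So (10) shows that $\nu^2$ decreases by at least $\nu^2/(1+\nu^{2/3}/2)$. This is at least $\nu^{4/3}/40$, because $\nu>1/240$.

If instead the line search stops at trial $i$, the pass uses $i+1$ evaluations. By (10), $\nu^2$ then decreases by at least $\nu^{4/3}i/4\ge\nu^{4/3}(i+1)/8$.

In both cases a pass with $k$ evaluations decreases $\nu^2$ by at least $k\nu^{4/3}/40$. By concavity of the cube root, it decreases $\nu^{2/3}$ by at least $k/120$. The initial value of $\nu$ is $\|g(v)\|/\mu$, which proves the lemma. ∎

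Let $\theta_j=\mu_{j+1}/\mu_j$, and let $n_j$ be the number of evaluations in iteration $j$ of Algorithm 1.

**Lemma 4.** We always have $\omega_j\le1/2$. Every completed iteration satisfies

$$\omega_{j+1}^2\le\frac4A(\sigma_j^2+2\sigma_{j+1}^2),\tag{11}$$

$$\theta_j\le\min\{\tfrac12,\ 5A(\sigma_j^2+\sigma_{j+1}^2)\},\qquad n_j\le1+C\min\{\sigma_j^{2/3},\sigma_j^2\}.\tag{12}$$

Step 5 is used only if $\sigma_j^2>1/(10A)$.

**Proof.** We use induction, starting from $\omega_0=1/2$.

(i) Suppose $x_{j+1}$ comes from Step 4, so that $n_j=1$. Put

$$\tau^2=\sigma_j^2+\|p_j\|^2=\theta_j/A\le1/(2A),\qquad s=x_{j+1}-x_j=d_j+p_j.$$

Then $\|s\|^2\le2\tau^2\le1$. Since $p_j^TH_jp_j\le-\bar g_j^Tp_j\le\mu_j\rho_j\|p_j\|$, we also have

$$\|s\|_{x_j}^2\le2\mu_j(\omega_j^2+\rho_j\|p_j\|)\le2\mu_j\tau^2=2\mu_{j+1}/A .$$

The identity $\mu_{j+1}p_j=-(g_j+H_js)$ shows that $\nabla F_{j+1}(x_{j+1})=E(x_j,s)$. By (7) and (9),

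$$\mu_{j+1}\omega_{j+1}^2\le\|s\|\,\|s\|_{x_j}\|d_{j+1}\|_{x_{j+1}}\le\|s\|\sqrt{2/A}\;\mu_{j+1}\omega_{j+1}.$$

Hence

$$\omega_{j+1}^2\le\frac2A\|x_{j+1}-x_j\|^2\le\frac4A\tau^2\le\frac14.\tag{13}$$

Finally, $p_j=v_{j+2}-v_{j+1}-d_{j+1}$ gives $\|p_j\|^2\le2\sigma_{j+1}^2$. Thus $\tau^2\le\sigma_j^2+2\sigma_{j+1}^2$, and (11) and (12) follow.

(ii) Suppose $x_{j+1}$ comes from Step 5. Then $\|p_j\|\le\|\bar g_j\|/\hat\mu\le2\rho_j$, so (6) gives

$$\theta_j=\tfrac12<\hat\mu/\mu_j\le5A\sigma_j^2 .$$

The stopping test of P and (7) give $\omega_{j+1}\le1/(2A)$. Therefore $\omega_{j+1}^2\le1/(4A^2)\le4\sigma_j^2/A$, which implies (11).

Since $\|d_j\|\le\omega_j\le1/2$, Lemma 1 gives $\|g(v_{j+1})-\bar g_j\|\le\mu_j\omega_j^2$. Hence

$$\|g(v_{j+1})\|/\mu_{j+1}\le2(\rho_j+\omega_j^2)\le3\sigma_j .$$

Lemma 3 now gives $n_j\le1+C\sigma_j^{2/3}$. As $\sigma_j^2>1/(10A)$, we also have $\sigma_j^{2/3}\le C\sigma_j^2$. ∎

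**Lemma 5.** The iterates satisfy

$$\sum_j\sigma_j^2\le8K^2,\qquad f_j-f^*\le K^2\mu_j,\qquad\max\{1,\sigma_j^2\}\le\frac{56\,\delta_0}{\mu_j}.$$

**Proof.** Fix $z\in\mathbb R^n$. By (7),

$$\|v_{j+1}-z\|^2=\|v_j-z\|^2-\rho_j^2-\frac2{\mu_j}\bar g_j^T(v_{j+1}-z).$$

Lemma 2 applies with $d=d_j$ and gives

$$\bar g_j^T(v_{j+1}-z)\ge-\mu_j\rho_j\|d_j\|+f_j-f(z)-d_j^TH_jd_j .$$

Using $2\rho_j\|d_j\|\le\rho_j^2/2+2\|d_j\|^2$, we get

$$\|v_{j+1}-z\|^2+\frac{2(f_j-f(z))}{\mu_j}\le\|v_j-z\|^2-\tfrac12\sigma_j^2+\tfrac52\omega_j^2 .$$

By (11) and $A=120$, we have $\sum_{j\le J}\omega_j^2\le\frac14+\frac1{10}\sum_{j\le J}\sigma_j^2$. Summation therefore yields

$$\frac14\sum_{j=0}^J\sigma_j^2+2\sum_{j=0}^J\frac{f_j-f(z)}{\mu_j}\le\|x_0-z\|^2+\frac58.\tag{14}$$

The choice $z=x^*$ proves the first two assertions.

For the third, note that $-g_0^Td_0=\mu_0/4\ge d_0^TH_0d_0$. By (9), $f(x_0+d_0)\le f_0-\mu_0/16$. Thus $1\le16\delta_0/\mu_J$ for every $J$. Now take $z=x_0$ in (14), and use $f_0-f_j\le\delta_0$ and $\sum_{j\le J}1/\mu_j\le2/\mu_J$. This gives $\sigma_J^2\le\frac52+16\delta_0/\mu_J\le56\delta_0/\mu_J$. ∎

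**Theorem 1.** Suppose A1 and A2 hold. There is an absolute constant $C_1\ge1$ such that, for every integer $J\ge1$, Algorithm 1 finds a point with

$$f-f^*\le\delta_0\min\Bigl\{\frac12,\frac{C_1K^2}{J}\Bigr\}^J\quad\text{within}\quad J+C_1\min\{(KJ)^{2/3},K^2\}\tag{15}$$

evaluations. For every $N\ge1$, the best point $\hat x$ among the first $N$ evaluated points satisfies

$$f(\hat x)-f^*\le2\bigl(1+c\sqrt N/K\bigr)^{-2N}\delta_0 .$$

**Proof.** If the algorithm stops during the iterations counted below, it has found a minimizer. So we may assume that it does not.

Let $J_0$ be the first index with $\mu_{J_0}\le\delta_0/K^2$. For $j<J_0$ we have $\delta_0/\mu_j\le2^{-(J_0-1-j)}K^2$. Lemmas 4 and 5 give $n_j\le C(\delta_0/\mu_j)^{1/3}$. Summing a geometric series shows that $x_{J_0}$ is reached within $CK^{2/3}$ evaluations.

By (12), Hölder's inequality and Lemma 5, the next $J$ iterations use at most

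$$J+C\min\{J^{2/3}(8K^2)^{1/3},\,8K^2\}$$

evaluations. Since $K^{2/3}\le\min\{(KJ)^{2/3},K^2\}$, this proves the count in (15).

Next, Lemma 5 gives

$$f_{J_0+J}-f^*\le K^2\mu_{J_0+J}\le\delta_0\prod_{j=J_0}^{J_0+J-1}\theta_j .$$

By (12) and Lemma 5, $\theta_j\le1/2$ and $\sum_j\theta_j\le80AK^2$. The arithmetic–geometric mean inequality completes the proof of (15).

For the last assertion, put $\xi=\sqrt N/K$ and distinguish two cases.

(i) Suppose $\xi\le4\sqrt{C_1}$. Take $J=\lfloor c'\xi N\rfloor$. Then $J\le4c'\sqrt{C_1}N$ and $(KJ)^{2/3}\le c'^{2/3}N$, so the count in (15) is at most $N$ for a small absolute constant $c'$. The relative gap is at most $2^{-J}$, which is also true if $J=0$. Finally, $2^{-J}\le2\cdot2^{-c'\xi N}\le2(1+c\xi)^{-2N}$ when $c\le c'(\ln2)/2$.

(ii) Suppose $\xi>4\sqrt{C_1}$. Put $b=N/(2C_1K^2)>8$ and $J=N-\lceil C_1K^2\rceil$. Then $J\ge N-N/b\ge N/2$, and the count in (15) is at most $N$. Since $b^{1/b}\le2$, the relative gap is at most

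$$b^{-J}\le(b^{1/b}/b)^N\le(4C_1/\xi^2)^N\le(1+c\xi)^{-2N}$$

when $c\le1/(4\sqrt{C_1})$. ∎

On a fixed nondegenerate problem, the method also has fast local convergence in the usual sense.

**Theorem 2.** Suppose A1 and A2 hold and $H(x^*)$ is positive definite. If Algorithm 1 does not stop, then Step 5 occurs finitely often and $x_j\to x^*$ with R-order at least $(1+\sqrt5)/2$.

**Proof.** The first claim follows from Lemmas 4 and 5. In the rest of the proof, constants may depend on $f$.

Since $f_j-f^*\le K^2\mu_j\to0$, we have $x_j\to x^*$ and $\|x_j-x^*\|^2=O(\mu_j)$. The bound $d_j^TH_jd_j\le\mu_j/4$ then gives $\|v_{j+1}-x^*\|^2=O(\mu_j)$. Thus $\rho_j^2$ and $\|p_j\|^2$ are $O(\mu_{j-1})$ for large $j$. By (13), so is $\omega_j^2$.

Equation (6) now gives $\mu_{j+1}\le C_f\mu_j\mu_{j-1}$. Hence $-\ln(C_f\mu_j)$ eventually grows at least like a Fibonacci sequence, which proves the claim. ∎

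## IV. OPTIMALITY OF THE RATE

We allow competing methods a stronger oracle. A *line query* specifies a line and returns $f$ and all its derivatives at every point of that line. It includes both an evaluation and an exact line search.

Fix $N\ge1$ and put $m=N+1$. Write $x=(y_1,\dots,y_m)$ with $y_j\in\mathbb R^{2m}$, and take $x_0=0$. For unit vectors $w_j\in\mathbb R^{2m}$, put $a_j=w_j^Ty_j$. Our examples have the form

$$f(x)=\frac12\sum_{j=1}^m\kappa_j\|y_j\|^2+\psi_1(a_1)+\sum_{j=2}^m\psi_j(a_{j-1},a_j),\tag{16}$$

where $\kappa_j>0$, all $\psi_j$ are smooth, and $\psi_j$ vanishes near $(0,0)$ for $j\ge2$.

**Lemma 6.** Fix the $\kappa_j$ and $\psi_j$. For every deterministic method with at most $N$ line queries, the $w_j$ can be chosen so that its output has $a_m=0$.

**Proof.** We may assume that there are exactly $N$ queries. At query $k$, choose $w_k$ orthogonal to the $k$th block of every point on the first $k$ lines. This imposes at most $2k$ linear conditions. Answer the query using (16) without the terms $\psi_j$ for $j>k$.

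At the end, choose $w_m$ orthogonal to the last blocks of all $N$ lines and of the output. This imposes at most $2N+1<2m$ conditions.

On line $k$ we have $a_j=0$ for all $j\ge k$. The omitted terms therefore vanish near that line, so every answer agrees with the final function. ∎

Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Fix also a compactly supported $C^\infty$ function $\beta$ with $\beta(t)=t$ on $[-1,1]$.

**Lemma 7.** There are absolute constants $0<\eta_0\le1/2$ and $C_2$ with the following property. Let $0<\eta\le\eta_0$ and $\gamma=\eta^2$, and let $a_0\in\{0,1\}$ be a constant. Then

$$f(x)=\sum_{j=1}^m\gamma^j\Bigl[\tfrac12\|y_j\|^2-\chi(a_{j-1})\frac{\beta(\eta a_j)}\eta\Bigr]\tag{17}$$

is convex and satisfies (3) with $M=C_2\eta$. If $a_0=1$, then $R=\sqrt m$, and every point with $a_m=0$ satisfies $f-f^*\ge\frac14\gamma^N\delta_0$.

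**Proof.** The function $\Pi(a,b)=\chi(a)\beta(\eta b)/\eta$ satisfies $|\partial_a^i\partial_b^k\Pi|\le C\eta^{k-1}$ for $i+k\le3$. For a direction $u=(u_1,\dots,u_m)$, put $u_0=0$ and

$$U_j^2=\eta^{-2}\|u_{j-1}\|^2+\|u_j\|^2,\qquad Q(u)=\sum_j\gamma^j\|u_j\|^2.$$

Along $u$, the variables $a_{j-1}$ and $a_j$ change at rates at most $\eta U_j$ and $U_j$. Hence $\Pi_j(x)=\Pi(a_{j-1},a_j)$ satisfies

$$|\nabla^2\Pi_j[u,u]|\le C\eta U_j^2,\qquad|\nabla^3\Pi_j[u,u,h]|\le C\eta U_j^2\|h\|.$$

Also $\sum_j\gamma^jU_j^2\le2Q(u)$. For small $\eta_0$ it follows that $\|u\|_x^2\ge Q(u)/2$ and $|\nabla^3f[u,u,h]|\le C\eta\|h\|Q(u)$. This proves convexity and (3).

Let $a_0=1$. Near the point with $y_j=w_j$ for all $j$, the function equals $\sum_j\gamma^j(\frac12\|y_j\|^2-a_j)$. That point is therefore the minimizer. It follows that $R=\sqrt m$ and $\delta_0=\frac12\sum_j\gamma^j\le\gamma$. If $a_m=0$, then

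$$f(x)-f^*\ge\tfrac14Q(x-x^*)\ge\tfrac14\gamma^m\ge\tfrac14\gamma^N\delta_0.\qquad∎$$

The second example is for small $\xi$. Define $\phi$ by $\phi''(t)=\chi(t)e^t$ and $\phi(t)=0$ for $t\le1/3$. Then $\phi$ is convex, $\phi'(t)\ge e^t-e$, and $|\phi'''|\le\phi''+C$.

For $T\ge1$, define $\ell$, $\vartheta$ and $\gamma$ by

$$\phi'(\ell)=T^2,\qquad\vartheta=1+\ell/T,\qquad\gamma^{-1}=\vartheta+1/T .$$

We have $0<\ell\le\ln(T^2+e)$. So there is an absolute constant $T_0\ge1$ such that $\gamma^{-1}\le2$ for $T\ge T_0$.

**Lemma 8.** For $T\ge T_0$, the function

$$f(x)=-T^2a_1+\sum_{j=1}^{N}\gamma^j\Bigl[\tfrac12\|y_j\|^2+\phi(\vartheta a_j-a_{j+1})\Bigr]+\tfrac12T\gamma^{N}\|y_m\|^2$$

is convex and satisfies (3) with an absolute constant $M=C_3\ge1$. It has $R=T\sqrt m$, and every point with $a_m=0$ satisfies $f-f^*\ge\frac12\gamma^N\delta_0$.

**Proof.** Every term is convex. Put $l_j(u)=\vartheta w_j^Tu_j-w_{j+1}^Tu_{j+1}$. Since $\vartheta\le2$, we have $l_j(u)^2\le5(\|u_j\|^2+\|u_{j+1}\|^2)$.

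In the notation of (16), $\gamma^j=\kappa_j\le2\kappa_{j+1}$ for $j\le N$. Hence $\sum_j\gamma^jl_j(u)^2\le15\sum_j\kappa_j\|u_j\|^2\le15\|u\|_x^2$. It follows that

$$|\nabla^3f[u,u,h]|\le\sqrt5\,\|h\|\sum_j\gamma^j\bigl(\phi''(l_j(x))+C\bigr)l_j(u)^2\le C_3\|h\|\,\|u\|_x^2 .$$

At the point with $y_j=Tw_j$ for all $j$, every argument of $\phi$ equals $\ell$. For $j\le N$, block $j$ of the gradient there is

$$\gamma^jT^2(1/T+\vartheta-\gamma^{-1})w_j=0.$$

The last block is $(T^2\gamma^N-T^2\gamma^N)w_m=0$. So this point is $x^*$, and $R=T\sqrt m$.

Convexity gives $\delta_0\le-g(0)^Tx^*=T^3$. If $a_m=0$, strong convexity in the last block gives

$$f(x)-f^*\ge\tfrac12T\gamma^N\|y_m-Tw_m\|^2\ge\tfrac12T^3\gamma^N.\qquad∎$$

**Theorem 3.** Let $K\ge1$, $N\ge1$ and $\xi=\sqrt N/K$. For every deterministic method with at most $N$ line queries, there is a convex $C^\infty$ function in dimension $2(N+1)^2$ that satisfies (3) with $M=1$, has $R\le K$, and on which the output $\hat x$ satisfies

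$$f(\hat x)-f^*\ge\tfrac14\bigl(1+C\xi\ln(e+1/\xi)\bigr)^{-2N}\delta_0 .$$

**Proof.** Rescaling the variable preserves the form (16) and the product $MR$. By Lemma 6, it suffices to choose one of the two examples with $MR\le K$. Note that $N\le m\le2N$, and put $\xi_0=1/(\sqrt2C_3T_0)$.

(i) If $\xi\le\xi_0$, use Lemma 8 with $T=K/(C_3\sqrt m)$. Then $T_0\le1/(\sqrt2C_3\xi)\le T\le1/\xi$, so

$$\gamma^{-1}=1+\frac{\ell+1}T\le1+C\xi\ln(e+1/\xi).$$

(ii) If $\xi>\xi_0$, use Lemma 7 with $a_0=1$ and $\eta=\min\{\eta_0,K/(C_2\sqrt m)\}$. Then

$$\gamma^{-1/2}\le\max\{1/\eta_0,\sqrt2C_2\xi\}\le C\xi.$$

In both cases the relative gap is at least $\gamma^N/4$, which gives the stated bound. ∎

Theorems 1 and 3 prove (4).

**Corollary.** The bounds (5) hold for $K\ge1$ and $0<\varepsilon\le1/16$.

**Proof.** Put $t=L/K^2$. If $t\le1$, use (15) with $J=\lceil L/\ln2\rceil$, and note that $L\le(KL)^{2/3}$. If $t\ge1$, take $J=\lceil CL/\ln(2+t)\rceil$, with $C\ge2$ so large that $J\ge C_1K^2\sqrt{2+t}$. Then (15) gives a factor at most $(2+t)^{-J/2}\le\varepsilon$ within $2J$ evaluations.

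Conversely, since $L\ge2\ln4$, Theorem 3 forces

$$L\le4N\ln\bigl(1+C\xi\ln(e+1/\xi)\bigr).$$

As $1/\xi\le K$, this implies $L\le CN^{3/2}\ln(e+K)/K$, which is the first lower bound. It also implies $L\le CN\ln(2+\xi)$. When $t\ge1$, either $N\ge L$ or $\xi\le\sqrt t$, and the second lower bound follows in both cases. ∎

Finally, we show that full Newton steps do not attain the rate.

**Theorem 4.** There is an absolute constant $\gamma_0>0$ with the following property. For every $0<\gamma\le\gamma_0$ and $N\ge1$, there is a problem (1), (3) in $\mathbb R^{N+1}$ with $MR\le1$ on which Newton's method gives

$$f_k-f^*=\gamma^k\delta_0\qquad(0\le k\le N).$$

These $N$ steps have equal lengths. For each, the ratio of actual to predicted reduction is $(1-\gamma)/(1+\gamma)$.

**Proof.** Use (17) with one-dimensional blocks, $w_j=1$, $a_0=0$ and $\eta=\sqrt\gamma\le\min\{\eta_0,1/C_2\}$. The derivative estimates in Lemma 7 do not depend on the block size. The minimizer is $0$, and $f^*=0$.

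Let $\mathbf e_k$ be the $k$th coordinate vector, and start at $\mathbf e_1$. Then $R=1$ and $MR\le1$. Near $\mathbf e_k$ with $k\le N$,

$$f(x)=\tfrac12\sum_j\gamma^ja_j^2-\gamma^{k+1}a_{k+1}.$$

The Newton step from $\mathbf e_k$ therefore leads to $\mathbf e_{k+1}$, with predicted reduction $\gamma^k(1+\gamma)/2$. Since $f(\mathbf e_k)=\gamma^k/2$ for every $k\le m$, all the claims follow. ∎

For small $\gamma$, the ratios in Theorem 4 pass any fixed threshold below $1$. Consider the classical radius rule or the rule of [1], run with $B_k=H_k$ and with an initial radius and multiplier that admit the Newton step. Neither rule ever restricts these steps, so both give the factor $\gamma^N$. On the same problem, Algorithm 1 gives at most $(C/N)^N$.

## V. CONCLUSIONS

For convex quasi-self-concordant functions that have a minimizer, a self-adaptive trust region method with line search converges at a global superlinear rate that depends only on $MR$. Among deterministic methods with dimension-free guarantees, the optimal factor after $N\ge K^2$ evaluations is $(\Theta(K^2/N))^N$, and Algorithm 1 attains it. The hard examples become more ill-conditioned as $N$ grows, so they are consistent with local quadratic convergence on a fixed problem.

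For $N$ much smaller than $K^2$, the exponents in (4) differ by the factor $\ln(e+K/\sqrt N)$, and we have not closed this gap. The lower bound is not proved for randomized methods. The algorithm needs an upper bound for $M$ and is analyzed in exact arithmetic, with constants that have not been tuned for computation.

## REFERENCES

[1] L. Feng, "A larger step-size line search self-adaptive trust region method and its convergence."

[2] X. S. Zhang, J. L. Zhang, and L. Z. Liao, "An adaptive trust region method and its convergence," Sci. China Ser. A, vol. 45, pp. 620–631, 2002.

[3] Z. Y. Sang and Q. Y. Sun, "A self-adaptive trust region method with line search based on a simple subproblem model," J. Comput. Appl. Math., vol. 232, pp. 514–522, 2009.

[4] J. Nocedal and Y. X. Yuan, "Combining trust region and line search techniques," in Advances in Nonlinear Programming, Kluwer, pp. 153–175, 1998.

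[5] F. Bach, "Self-concordant analysis for logistic regression," Electron. J. Stat., vol. 4, pp. 384–414, 2010.

[6] N. Doikov, "Minimizing quasi-self-concordant functions by gradient regularization of Newton method," arXiv:2308.14742, 2023.

[7] S. P. Karimireddy, S. U. Stich, and M. Jaggi, "Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients," arXiv:1806.00413, 2018.

[8] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, "Acceleration with a ball optimization oracle," arXiv:2003.08078, 2020.

[9] T. Sun and Q. Tran-Dinh, "Generalized self-concordant functions: a recipe for Newton-type methods," arXiv:1703.04599, 2017.

[10] U. Marteau-Ferey, F. Bach, and A. Rudi, "Globally convergent Newton methods for ill-conditioned generalized self-concordant losses," arXiv:1907.01771, 2019.

[11] D. Adil, B. Bullins, and S. Sachdeva, "Unifying width-reduced methods for quasi-self-concordant optimization," arXiv:2107.02432, 2021.

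[12] A. Ene, T. D. Nguyen, and A. Vladu, "Quasi-self-concordant optimization with Lewis weights," arXiv:2510.22088, 2025.

[13] M. V. Solodov and B. F. Svaiter, "A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator," Set-Valued Anal., vol. 7, pp. 323–345, 1999.

[14] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," SIAM J. Optim., vol. 23, pp. 1092–1125, 2013.

[15] A. S. Nemirovski and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[16] Y. Arjevani, O. Shamir, and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," Math. Program., vol. 178, pp. 327–360, 2019.

[17] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," Math. Program., vol. 184, pp. 71–120, 2020.
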